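# Polynomial-time inference for square-root Gaussian process models with attractive priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to keep a density or an intensity nonnegative is to model its square root as a Gaussian process. This destroys the log-concavity of the posterior. We prove that Bayesian inference nevertheless remains tractable, for any observed data, when the prior is zero-mean on a finite set of sites and its precision matrix has nonpositive off-diagonal entries. Ornstein-Uhlenbeck and discretized Helmholtz priors have this property. For a complex square root we allow any likelihood that is a product of bounded log-concave functions of the individual intensities. For a real or complex square root we treat point process data, and density estimation with the normalization constraint imposed exactly. In each case the posterior can be approximately sampled, and the marginal likelihood estimated to relative error $\epsilon$, in time polynomial in the problem size, a scale bound and $1/\epsilon$. For a real square root we also show that approximating the marginal likelihood is NP-hard for graph Matérn priors of any order above the Helmholtz order, and for the squared-exponential kernel on finite subsets of the plane.

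## Introduction

Paninski (1) showed that the predictive densities of several Gaussian process models are log-concave (l.c.) whatever the data, so that efficient sampling methods apply. His density model takes the density $p$ itself to be Gaussian, conditioned on positivity and normalization. He left open whether the results extend to models in which $\log p$ or $\sqrt p$ is Gaussian, and named the nonlinear normalization constraint as the obstacle. We take up the square-root case.

This model goes back to Good and Gaskins (2); see also (3). Its point process version is the permanental process (4). Inference usually relies on variational approximations (5), Laplace approximations (6) or importance sampling (7), without worst-case guarantees. The unknown signs of the square root create many modes, a known source of trouble in practice (8). For unrestricted covariances the problem involves permanents of positive semidefinite matrices, which are hard to approximate (9).

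We show that little of the log-concavity survives, but that its computational benefits do, for a class of priors containing the Ornstein-Uhlenbeck and Helmholtz examples of (1). Within the graph Matérn family, and for a real square root, this class is exactly the tractable one unless NP = RP.

The closest positive results that we know come from approximate counting. For a complex square root and point process data, the marginal likelihood under our priors is a known multiple of a nonnegative permanent, so it can be estimated by (10). Freezing the magnitudes of a real square root gives a ferromagnetic Ising model, which is handled by (11). We know of no earlier guarantee for general l.c. likelihoods, or for the exactly normalized density model.

Several of our tools are borrowed. The likelihood class is that of Brydges, Fröhlich and Spencer (12), and the graph expansions are standard in statistical mechanics. The exchange argument for matchings is due to Jerrum and Sinclair (13). The recursion in the transport lemma below is one we recall from a 2026 OpenAI preprint on common bases of matroids (14). We did not have that text at hand, and we prove the version we need in full. We also recall from the same source an approximation scheme for general perfect matchings. It would give the real point process likelihood by Wick's formula, but we do not use it.

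## Log-concavity background

We use three published results. The first transfers log-concavity from a function to its moments (15, 16).

**Theorem (Moments).** *If $g$ is l.c. and integrable on $[0,\infty)$ and $f(k)=\int p^k g(p)\,dp$, then $f(k)/k!$ is a l.c. sequence. That is,*

$$(k+1)f(k)f(k+2)\le (k+2)f(k+1)^2 .$$

The second concerns the Lorentzian, or completely log-concave, polynomials (17, 18). These are homogeneous and have nonnegative coefficients, and we include the zero polynomial. A polynomial is multiaffine if it has degree at most one in each variable. The following facts are in Sections 2 and 3 of (17).

**Theorem (Lorentzian polynomials).** *A homogeneous multiaffine polynomial of degree $r$ with nonnegative coefficients is Lorentzian if its support is the set of bases of a matroid and each partial derivative of order $r-2$ has a Hessian with at most one positive eigenvalue.*

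*The Lorentzian class is closed under products, nonnegative directional derivatives, nonnegative linear substitutions and taking the multiaffine part. Its members are l.c. on the positive orthant, and are limits of members with all coefficients positive. The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.*

The third concerns matchings in a graph, each weighted by the product of its edge weights. A matching is near-perfect if it misses exactly two vertices.

**Theorem (Matchings).** *Suppose the edge weights lie in $[1/P,P]$, and the near-perfect matchings weigh at most $P$ times as much in total as the perfect matchings, of which there is at least one. Then perfect matchings can be sampled to total variation error $\epsilon$, and their total weight estimated to relative error $\epsilon$, in randomized time polynomial in the size of the graph, $P$ and $1/\epsilon$.*

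This is the monomer-dimer algorithm of (13), run after multiplying all edge weights by $2P$. The total weights of matchings of successive sizes form a l.c. sequence (19), so perfect matchings then carry at least half of the mass. Parallel edges can be merged by adding their weights.

## Square-root Gaussian process background

Let $V$ be a set of $m$ sites and $Q$ a real positive definite matrix indexed by $V$. The latent field $\psi$ is either *real*, with density proportional to $e^{-\psi^tQ\psi/2}$, or *complex*, with density proportional to $e^{-\psi^*Q\psi}$. The quantity of interest is $p_x=|\psi_x|^2$. In the complex case $p$ is a sum of two independent squared real fields.

Call $Q$ **attractive** if $Q_{xy}\le 0$ for all $x\ne y$. An Ornstein-Uhlenbeck process at any finite set of times has an attractive precision matrix.

Further examples come from the graph Matérn priors (20), $Q=(I+\tau\Delta)^\alpha$, where $\tau>0$ and $\Delta$ is the positive semidefinite Laplacian of a graph. The order $\alpha=1$ is the discretized Helmholtz prior, which is attractive. So is every order $0<\alpha<1$. Indeed, with $M=I+\tau\Delta$, the matrix $M^\alpha$ is a positive multiple of $\int_0^\infty [I-s(sI+M)^{-1}]s^{\alpha-1}ds$, and the resolvents have nonnegative entries.

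We consider three kinds of data.

**Sitewise l.c. likelihoods:** The likelihood is $\prod_x \ell_x(p_x)$, where each $\ell_x$ is bounded, l.c. and not almost everywhere zero. This includes regression on $p$ with independent l.c. noise, and classification by thresholding noisy values of $p$. At unobserved sites $\ell_x=1$.

**Point process intensity estimation:** Site $x$ has volume $a_x>0$ and contains $n_x$ events, with $N=\sum_x n_x$. The likelihood is $\prod_x p_x^{n_x}e^{-a_xp_x}$.

**Density estimation:** The prior is conditioned on $\sum_x a_xp_x=1$, by taking the limit over shrinking intervals. The likelihood is $\prod_x p_x^{n_x}$.

The marginal likelihood is the prior expectation of the likelihood. By **inference to accuracy $\epsilon$** we mean two tasks. The first is to draw $p$ from a law within total variation distance $\epsilon$ of its posterior. The second is to estimate the marginal likelihood within a factor $1\pm\epsilon$, with probability at least $3/4$.

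Running times count arithmetic operations. Drawing from a one-dimensional Gamma or l.c. density counts as one operation. For general $\ell_x$, so does evaluating a one-dimensional integral $\int_0^b p^k\ell_x(p)e^{-Q_{xx}p}dp$.

## Results

Joint log-concavity fails even without data. For a real field, the prior density of $p_x$ is unbounded at zero. For a complex field on two coupled sites, the prior density of $(p_1,p_2)$ is an exponential times the Bessel function $I_0(2|Q_{12}|\sqrt{p_1p_2})$. This is strictly log-convex along the diagonal. One site at a time, however, the complex model behaves like the models of (1).

**Proposition 1 (Predictive density).** *Let $Q$ be attractive, $\psi$ complex and the likelihood sitewise l.c. Then the posterior density of each $p_x$ is l.c.*

We expect that this could also be derived from the random walk representation of (12). It does not by itself give an algorithm, since the marginals are themselves high-dimensional integrals. Our main results are the next two.

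**Proposition 2 (Log-concave likelihoods).** *Let $Q$ be attractive, $\psi$ complex and the likelihood sitewise l.c. Suppose we are given $B\ge1$ bounding all $|Q_{xy}|$ and the posterior mean of $\sum_x p_x$. Then inference to accuracy $\epsilon$ can be performed in time polynomial in $m$, $B$ and $1/\epsilon$.*

No smoothness or strict log-concavity of the $\ell_x$ is needed, and no decay of correlations.

**Proposition 3 (Point processes and densities).** *Let $Q$ be attractive and $\psi$ real or complex, and let $B\ge1$ bound all $|Q_{xy}|/\sqrt{a_xa_y}$. In both the point process and the density model, for any counts $\{n_x\}$, inference to accuracy $\epsilon$ can be performed in time polynomial in $m$, $N$, $B$ and $1/\epsilon$.*

In the real point process model, the posterior of $\psi$ has a separate mode for every pattern of signs at the occupied sites. The algorithm therefore accounts for exponentially many modes.

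The last result shows that the assumption on the prior cannot be dropped.

**Proposition 4 (Smoother priors).** *Let $\psi$ be real, and take either the point process or the density model, with all $a_x$ equal. Unless NP = RP, no randomized algorithm with running time polynomial in $m$, $N$ and $B$ (as in Proposition 3) approximates the marginal likelihood within a factor $2^m$. This holds for each of the following families:*

*(i) the graph Matérn priors of any fixed rational order $\alpha>1$, with the graph and $\tau$ as input;*

*(ii) the fixed covariance $e^{-\|s-t\|^2/2}$, with a finite set of sites in the plane as input.*

Thus the real square-root model has a computational threshold at the Helmholtz order $\alpha=1$.

## Proofs

We write "poly" for a polynomial bound in the parameters of the proposition being proved. It may change from line to line. It suffices to achieve error $O(\epsilon)$.

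*An expansion for complex fields.* Put $g_x(p)=\ell_x(p)e^{-Q_{xx}p}$. Let $J_{xy}=-Q_{xy}\ge0$ for $x\neq y$, and $J_{xx}=0$. Expand $e^{\psi^*J\psi}$ and integrate out the phases. Up to a known constant, the unnormalized posterior density of $p$ becomes

$$\sum_{j}\ \prod_{x,y}\frac{J_{xy}^{\,j_{xy}}}{j_{xy}!}\ \prod_x p_x^{k_x}g_x(p_x).$$

The sum is over arrays $j$ of nonnegative integers with $\sum_y j_{xy}=\sum_y j_{yx}=:k_x$ for every $x$. Given $j$, the $p_x$ are independent and l.c., so it is enough to sample $j$.

We make the sum finite by four modifications, in this order:

1. Restrict each $g_x$ to $[0,b]$.
2. Add $\eta>0$ to every entry of $J$.
3. Discard the terms in which some $k_x$ exceeds $K_*$.
4. Replace each $1/j_{xy}!$ by $\binom{L}{j_{xy}}L^{-j_{xy}}$, where $L\ge K_*+3$.

The last step amounts to placing $L$ arcs from $x$ to $y$, each of weight $w_e=J_{xy}/L$, for every ordered pair $(x,y)$, including $x=y$. We then sum over the sets of arcs that have equal in-degree and out-degree at each site. Let $f_x(k)=\int_0^b p^kg_x(p)dp$ for $k\le K_*$, and $f_x(k)=0$ for larger $k$.

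Give each of the $r=m^2L$ arcs a *pair* of elements: $e^+$, located at its head, and $e^-$, located at its tail. Each site holds $D=mL$ plus elements and $D$ minus elements. Suppose a set $S$ contains exactly $D$ elements at each site $x$, of which $k_x$ are plus elements. Its weight is

$$F(S)=\prod_{e^+\in S}w_e\prod_x f_x(k_x).$$

All other sets have weight zero.

A *transversal* contains one element of each pair. Read $e^+$ as "used" and $e^-$ as "unused". The transversals of positive weight are then exactly the arc sets above, with the correct weights.

We claim that the multiaffine polynomial with coefficients $F(S)$ is Lorentzian. Up to a rescaling of variables it is a product of site polynomials, so it suffices to check one site. The support of a site polynomial consists of the $D$-sets with at most $K_*$ plus elements, and these are the bases of a matroid.

Differentiate with respect to $D-2$ elements, of which $k$ are plus elements. There remain $D-k$ plus and $k+2$ minus elements. The Hessian has zero diagonal. Its other entries are $f_x(k+2)$, $f_x(k+1)$ or $f_x(k)$, according as two, one or none of the indices are plus elements.

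The vectors that sum to zero on both blocks form an invariant subspace, on which the Hessian is nonpositive. On the two block indicators its form is

$$\begin{pmatrix}(D-k)(D-k-1)f_x(k+2)&(D-k)(k+2)f_x(k+1)\\ (D-k)(k+2)f_x(k+1)&(k+2)(k+1)f_x(k)\end{pmatrix}.$$

By the moment theorem this matrix has nonpositive determinant. So there is at most one positive eigenvalue, and the claim follows.

*Predictive density.* Fix $x$. The density of $p_x$ is proportional to $g_x(p)R(p)$, where $R$ is the power series obtained by integrating out the other sites. Make the modifications above, but leave $p_x$ and $k_x$ unrestricted and omit the loops at $x$.

Take the product of the weighted site polynomials of the other sites. For each arc not incident to $x$, apply $\partial_{e^+}+\partial_{e^-}$ and then set both variables to zero. This keeps the terms containing exactly one element of that pair.

Now substitute $p$ for $e^+$ when $e$ leaves $x$, and $q/w_e$ for $e^-$ when $e$ enters $x$. The result is Lorentzian in $(p,q)$. At $q=1$ it is a constant multiple of the modified $R(p)$, which is therefore l.c.

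Finally let $L\to\infty$, $K_*\to\infty$, $\eta\to0$ and $b\to\infty$, in that order. The modified functions converge pointwise to $R$, so $R$ is l.c. $\square$

For the algorithm we need a lemma. Call a set *defective* if it contains neither element of one pair, both elements of another, and one element of each remaining pair. Call two sets *adjacent* if they differ by exchanging one element. For a real function $\varphi$ on the transversal and defective sets, let

$$\mathcal D(\varphi)=\sum_{\{S,S'\}\text{ adjacent}}\min\{F(S),F(S')\}\,\big(\varphi(S)-\varphi(S')\big)^2 .$$

**Lemma (Transport).** *Let $F$ give the coefficients of a multiaffine Lorentzian polynomial of degree $r$ in $r$ pairs of variables. Let $Z>0$ and $Y$ be the total weights of the transversal and defective sets. Let $\bar\varphi$ be the weighted mean of $\varphi$ over transversals. Then*

$$\Big(\sum_{S\text{ transversal}}F(S)\,|\varphi(S)-\bar\varphi|\Big)^2\le (rZ+2Y)\,\mathcal D(\varphi).$$

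*Proof.* By continuity we may assume that all $r$-sets have positive weight.

Number the pairs. Fix a pair $s$, and a choice $\sigma$ of one element from each earlier pair. Let $W^\pm$ be the weight of the transversals containing $\sigma\cup\{s^\pm\}$, and $\varphi^\pm$ the mean of $\varphi$ over them. We first bound $\varphi^+-\varphi^-$.

Form a binary tree by choosing one element from each of the pairs $s+1,\dots,r$ in turn. A node $\omega$ is the set of choices made so far. Its *slots* are $s^+$, $s^-$ and the rejected elements of the pairs decided in $\omega$. The *family* of a slot $i$ consists of the sets formed from $\sigma\cup\omega\cup\{i\}$ by adding one element of each undecided pair. Let $W_i(\omega)$ be its weight.

We assign numbers $h_i$ to the slots so that $\sum_i h_iW_i=0$ at every node. At the root, $h_{s^\pm}=\pm1/W^\pm$. Let $\omega^\pm=\omega\cup\{t^\pm\}$ be the children of $\omega$. The old slots keep their numbers. Put

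$$\delta=\sum_{i\text{ old}}h_iW_i(\omega^+)=-\sum_{i\text{ old}}h_iW_i(\omega^-).$$

The new slot has the same family in both children, because its sets contain both elements of pair $t$. Let $\beta$ be the weight of this family. Give the new slot the number $\mp\delta/\beta$ in $\omega^\pm$.

The two new contributions cancel, so the sum

$$\sum_\omega\sum_i h_i\sum_{S\in\text{family of }i}F(S)\varphi(S)$$

is the same at every depth, and equals $\varphi^+-\varphi^-$. The *cost* $\sum_\omega\sum_i h_i^2W_i$ grows by $2\delta^2/\beta$ at each split.

To bound this growth, let $u$ be a pair undecided at $\omega$. For distinct slots $i,j$, consider the sets formed from $\sigma\cup\omega\cup\{i,j\}$ by adding one element of each undecided pair other than $u$. Let $C^u_{ij}$ be their weight, and set

$$\Phi_u(\omega)=-\sum_{i\ne j}h_ih_jC^u_{ij}.$$

When a pair $t<u$ is decided, the entries between old slots split additively between the children. The entries involving the new slot agree in the two children, while its numbers are opposite. Hence $\Phi_u(\omega^+)+\Phi_u(\omega^-)=\Phi_u(\omega)$.

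Now suppose that the next pair to be decided is $u$. Differentiate the polynomial with respect to $\sigma\cup\omega$. Apply $\partial_{v^+}+\partial_{v^-}$ for each pair $v>u$. Set to zero all variables except the slots and $u^\pm$. This gives a Lorentzian quadratic, whose Hessian $H$ has off-diagonal entries $C^u_{ij}$, $W_i(\omega^\pm)$ and $\beta$.

The vector $(0,1,1)$ has $H$-square $2\beta>0$, and it is $H$-orthogonal to $(h,\delta/\beta,-\delta/\beta)$. So the latter vector has nonpositive $H$-square. This says that

$$2\delta^2/\beta\le\Phi_u(\omega).$$

Sum over the nodes at this depth and use additivity. The total growth due to pair $u$ is at most $\Phi_u$ at the root.

Let $Y_\sigma$ be the weight of the defective sets that contain $\sigma\cup\{s^+,s^-\}$. The root values of $\Phi_u$ sum over $u$ to $2Y_\sigma/(W^+W^-)$. The final cost is therefore at most

$$\frac{W^++W^-+2Y_\sigma}{W^+W^-}.$$

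At a leaf each family is a single set, and these sets are pairwise adjacent. Since $\sum_i h_iW_i=0$, we may subtract from $\varphi$ its value at the heaviest of them. The Cauchy-Schwarz inequality then gives

$$W^+W^-(\varphi^+-\varphi^-)^2\le (W^++W^-+2Y_\sigma)\,\mathcal D_\sigma ,$$

where $\mathcal D_\sigma$ collects the terms of $\mathcal D(\varphi)$ used at the leaves. The intersection of two such adjacent sets determines $s$, $\sigma$ and the leaf. Hence $\sum_{s,\sigma}\mathcal D_\sigma\le\mathcal D(\varphi)$.

Finally, reveal a transversal one pair at a time, and apply the triangle inequality to the successive conditional means:

$$\sum_S F(S)|\varphi(S)-\bar\varphi|\le\sum_{s,\sigma}\frac{2W^+W^-}{W^++W^-}|\varphi^+-\varphi^-|\le\sum_{s,\sigma}\sqrt{(W^++W^-+2Y_\sigma)\mathcal D_\sigma}.$$

We have $\sum_{s,\sigma}(W^++W^-)=rZ$ and $\sum_{s,\sigma}Y_\sigma\le Y$. One more application of Cauchy-Schwarz completes the proof. $\square$

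*Log-concave likelihoods.* Take

$$b=B/\epsilon,\qquad \eta=\epsilon/(m^2b),\qquad K_*=\lceil m^2b(B+1)/\epsilon\rceil,\qquad L=\lceil mK_*^2/\epsilon\rceil+3 .$$

Each of the four modifications changes the total mass by a factor $1+O(\epsilon)$, and the law by $O(\epsilon)$ in total variation.

1. The first is controlled by Markov's inequality.
2. The second multiplies the density of $\psi$ by $e^{\eta|\sum_x\psi_x|^2}\in[1,e^\epsilon]$.
3. Differentiating in a common scale factor of $J$ gives $E\sum_x k_x=E\psi^*J\psi\le m^2b(B+1)$. So Markov's inequality controls the third.
4. The fourth multiplies each remaining term by a factor in $[1-mK_*^2/L,\,1]$.

It remains to sample transversals and estimate $Z$. For later use, we note what this requires: $F$ is Lorentzian, the $w_e$ lie between $1/\text{poly}$ and poly, $L\ge K_*+3$, and $f_x(k)\le b^kf_x(0)$ with $b\le\text{poly}$.

First we bound $Y$. Let $S$ be a defective set of positive weight, with empty pair $s$ and full pair $t$. At most $K_*$ minus elements are missing at the tail of $s$. So there is an arc $e\ne s,t$, from the tail of $s$ to the head of $t$, with $e^-\in S$.

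Replace $t^+$ by $e^+$, and $e^-$ by $s^-$. This *repair* gives a transversal with the same counts $k_x$. It multiplies the weight by $w_e/w_t$ and is at most $r^3$-to-one. Hence $Y\le\text{poly}\cdot Z$.

Fix a tolerance $\xi=1/\text{poly}$. Choose $\gamma=1/\text{poly}$, at most one, with $\gamma Y\le\xi Z$. Let $\pi$ be the law proportional to $F$ on transversals and to $\gamma F$ on defective sets. Run the lazy Metropolis chain for $\pi$ that proposes a uniformly random exchange. Its Dirichlet form satisfies

$$\mathcal E(\varphi)\ge\frac{\gamma\,\mathcal D(\varphi)}{2r^2(Z+\gamma Y)}.$$

Start from a law on transversals that is at most $3F/Z$. Let $\rho_T$ be the density with respect to $\pi$ after $T$ steps. Then $\rho_T\le6$ for all $T$, so the state is defective with probability at most $6\xi$.

The transition operator has spectrum in $[0,1]$. Therefore $\mathcal E(\rho_T)$ is nonincreasing in $T$, and is at most $\|\rho_T\|_\pi^2-\|\rho_{T+1}\|_\pi^2$. It follows that $\mathcal E(\rho_T)\le6/T$.

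By the lemma, $\rho_T$ is within $\text{poly}/\sqrt T$ of a constant on the transversals, in $L^1(\pi)$. After polynomially many steps the state is thus within $O(\xi)$ of the law $F/Z$ on transversals. If the final state is defective, we return the all-minus transversal.

Suitable starting laws come from annealing. Multiply every $w_e$ by $\lambda$, beginning with $\lambda=1/(1+b\sum_e w_e)$. At this value the all-minus transversal has probability at least $\prod_e(1+\lambda bw_e)^{-1}\ge1/3$, so we can start there.

Increase $\lambda$ to $1$ by factors of at most $1+1/(mK_*)$. Each step multiplies every weight by a factor in $[1,3]$, so each law is a suitable start for the next. There are polynomially many stages and their errors add, so a small enough $\xi$ gives the sampler.

Independent runs estimate the initial probability of the all-minus transversal. They also estimate each ratio of successive normalizing constants, which is the mean of a variable with values in $[1,3]$. Together these give $Z$. $\square$

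*Point processes and densities.* Rescale the coordinates so that every $a_x=1$. The complex point process case follows from Proposition 2: under the posterior, $\psi^*(Q+I)\psi$ has a Gamma law of shape $N+m$, so $E\sum_xp_x\le N+m$. We next treat both real models, and then the complex density model.

Let $c=\max_xQ_{xx}$, and now put $J=cI-Q$, which has nonnegative entries. The posterior is proportional to

$$e^{\psi^tJ\psi/2}\prod_x\psi_x^{2n_x}\ \nu(d\psi).$$

Here $\nu$ is $N(0,I/(2+c))$ for point processes, and uniform on the unit sphere for densities. We will sample $p$ under this measure and estimate its mass. In the density model, the marginal likelihood is this mass divided by the corresponding mass with all $n_x=0$.

Both choices of $\nu$ have moments of the form

$$\int\prod_x\psi_x^{2k_x}d\nu=v\Big(\sum_xk_x\Big)\prod_x(2k_x-1)!!\,.$$

In the first case $v(k)=(2+c)^{-k}$. In the second, $v(k)=1/[m(m+2)\cdots(m+2k-2)]$.

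Add $\eta=\epsilon/(4m(N+m))$ to every entry of $J$. This multiplies the density by a factor between $1$ and $e^{\eta m\|\psi\|^2/2}$. On the sphere $\|\psi\|=1$. For point processes $\|\psi\|^2\le\psi^t(Q+2I)\psi/2$, which has a Gamma law of shape $N+m/2$. In both cases the error is $O(\epsilon)$. The same homogeneity argument shows that $E\|\psi\|^2\le2N+m$ after the change.

Expand $\prod_{x,y}e^{J_{xy}\psi_x\psi_y/2}$ as a sum over multigraphs. When a function of $p$ is integrated, only the multigraphs whose degrees $d_x$ are all even survive. Given such a multigraph, $p$ is a vector of independent Gamma variables, or a Dirichlet vector, with shapes $n_x+(d_x+1)/2$.

The mean number of edges is $E\psi^tJ\psi/2\le(c+1)(N+m)$. So we may keep only multigraphs with at most $K_*=\lceil(c+1)(N+m)/\epsilon\rceil$ edges. As before, we may then use $L=\lceil K_*^2/\epsilon\rceil+3$ distinguishable edges of each ordered type $(x,y)$, with weights $w_e=J_{xy}/(2L)$. Up to error $O(\epsilon)$, the mass is

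$$\sum_{K\le K_*}v(K+N)\,c_K,\qquad c_K=\sum_{\substack{|A|=K\\ \text{all }d_x(A)\text{ even}}}\ \prod_{e\in A}w_e\prod_x\big(d_x(A)+2n_x-1\big)!!\,.$$

Here $A$ ranges over subsets of the $r=m^2L$ edges, and we call $|A|$ its *level*. The normalization constraint now appears only through $v$. It is therefore enough to estimate each $c_K$ with $K\le K_*$, and to sample at each such level.

We encode the sum by matchings. At each site $x$ place $2n_x$ vertices, and one further vertex for each edge end at $x$. Join any two vertices at the same site by a *local edge*. Join the two ends of each $e$ by a *link*.

For a matching, let $A$ be the set of $e$ whose link is absent. Give the matching level $|A|$ and weight $\prod_{e\in A}zw_e$, where $z>0$ is a parameter. Up to a known constant this is a product of edge weights, with $1/(zw_e)$ on links and $1$ on local edges. The perfect matchings of level $K$ weigh $c_Kz^K$ in total. Let $Z_z=\sum_{K=0}^rc_Kz^K$.

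Suppose a near-perfect matching misses $u$ at site $x$ and $u'$ at site $y$. It can be made perfect in one of three ways.

- If a link of type $(x,y)$ is present, remove it and match its ends to $u$ and $u'$. This raises the level by one, and is always possible below level $L$.
- Otherwise, if $x=y$, match $u$ to $u'$.
- Otherwise, choose an edge of type $(x,y)$ whose ends are both matched, necessarily locally. Insert its link, and match the two freed partners to $u$ and $u'$.

These maps are poly-to-one. When $z$ lies between $1/\text{poly}$ and poly, they change weights by at most a polynomial factor. So near-perfect matchings weigh at most $\text{poly}\cdot Z_z$, and the matching theorem applies.

We can also raise the level of a perfect matching by one if it is below $L$: replace a link of type $(x,x)$ by the parallel local edge. Thus, for $1\le K\le K_*$, the perfect and near-perfect matchings of level $K-1$ together weigh at most $\text{poly}\cdot c_Kz^K$.

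The main step is to show that every level can be made likely:

$$\text{for each }1\le K\le K_*\text{ there is }z\in[1/\text{poly},\text{poly}]\text{ with }c_Kz^K\ge Z_z/\text{poly}.\tag{$*$}$$

Consider the indices $j$ that maximize $c_jz^j$. We have $c_j\le c_0\,(2(r+N)\sum_ew_e)^j$, so for $z$ below some $1/\text{poly}$ the only maximizer is $0$. We have $c_{j-1}\le\text{poly}\cdot c_j$ for $j\le K_*$, so for $z$ above some poly all maximizers are at least $K_*$.

Take the least $z$ for which some maximizer is at least $K$. By continuity there are maximizers $i<K\le j$ at this $z$. Their common value $\mu$ is at least $Z_z/(r+1)$.

Let $M$ and $M'$ be perfect matchings of levels $i$ and $j$. Transform $M$ into $M'$ one alternating cycle at a time, taking the cycles in order of their least vertices. Write the current cycle as $e_1,e'_1,\dots,e_l,e'_l$, with the unprimed edges in $M$.

For $0\le s<l$, the intermediate matching uses $e'_1,\dots,e'_s$ and $e_{s+2},\dots,e_l$ on this cycle. Its *partner* uses $e_1,\dots,e_s$ and $e'_{s+1},\dots,e'_{l-1}$. Off the current cycle, the partner takes the edges of the multiset $M+M'$ left over by the intermediate matching.

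Both matchings are near-perfect, or both are perfect when we are between cycles. Together they contain all of $M+M'$ except at most two edges. Given the two matchings and the omitted edges, we can recover $(M,M')$.

Each step removes at most one edge and adds at most one, so the level moves by at most one. Stop when it equals $K-1$. Summing over $(M,M')$ gives

$$\mu^2\le\text{poly}\cdot(c_Kz^K)\cdot Z_z .$$

The second factor accounts for the intermediate matching, and the third for its partner. This proves $(*)$.

Now run the matching algorithm on a geometric grid of values of $z$, with ratio $1+1/r$. Moving to the nearest grid point changes each level probability by at most a constant factor. So every level $1\le K\le K_*$ has probability at least $1/\text{poly}$ at some grid point.

Sample frequencies locate such a point. Combined with the estimate of $Z_z$, they give $c_K$ to relative error $\epsilon$, and rejection gives samples of level $K$. Level $0$ is explicit. To draw from the posterior, choose $K$ in proportion to $v(K+N)c_K$, then the multigraph, then $p$.

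It remains to treat the complex density model. Use the same $J$, $\eta$, $K_*$ and $L$ in the complex expansion. The moments on the complex sphere are $v(\sum_xk_x)\prod_xk_x!$, with $v(k)=1/[m(m+1)\cdots(m+k-1)]$.

Take $f_x(k)=(k+n_x)!$ for $k\le K_*$. These are the moments of the l.c. function $p^{n_x}e^{-p}$, and they satisfy $f_x(k)\le(K_*+N)^kf_x(0)$. Let the level of a set be its number of plus elements, and let $c_K$ be the weight of the transversals of level $K$. The mass is again $\sum_{K\le K_*}v(K+N)c_K$, up to error $O(\epsilon)$. The sampler from Proposition 2 applies with weights $zw_e$, so we only need $(*)$.

We have $c_j\le c_0\,\text{poly}^j$. Adding a loop shows that $c_{j-1}\le\text{poly}\cdot c_j$ for $j\le K_*$. So we can choose $z$, $i$, $j$ and $\mu$ as before.

Apply the transport lemma with $\varphi$ the indicator that the level is less than $K$. The left side is at least $\mu^2$. Each nonzero term of $\mathcal D(\varphi)$ involves a set of level exactly $K$, and the repair preserves levels. Hence $\mathcal D(\varphi)\le\text{poly}\cdot c_Kz^K$. Again $\mu^2\le\text{poly}\cdot c_Kz^KZ_z$, which gives $(*)$. $\square$

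*Smoother priors.* For $S\subseteq V$, let

$$\Lambda=\min_{\sigma\in\{\pm1\}^S}\sigma^tQ_{SS}\,\sigma .$$

We first show that, when $\|Q\|$ is bounded, the supposed algorithm finds $\Lambda$ to any inverse polynomial accuracy.

Choose integers $R$ and $T$. Put $n_x=TR^2$ on $S$ and $n_x=0$ elsewhere. For point processes take $a_x=T$. The marginal likelihood is then a computable constant times $E\,e^{-\psi^tQ\psi/2}$. In this expectation the signs of $\psi$ are uniform, and the $\psi_x^2$ are independent Gamma variables of shape $n_x+1/2$ and rate $T$.

For densities take $a_x=1/(R^2|S|)$. The same formula holds, with this random vector rescaled to length $R\sqrt{|S|}$. The constant now includes the normalizer of the prior on the sphere. That normalizer depends only on the eigenvalues of $Q$. Diagonal matrices are attractive, so the algorithm above estimates it.

Let $\zeta$ be the distance of $(|\psi_x|)_x$ from $R1_S$. By Gamma tail bounds, for any $\delta=1/\text{poly}$ the probability that $\zeta>\delta$ is at most $e^{-T/\text{poly}}$, once $T$ exceeds a polynomial. Since the integrand is at most one, polynomial $T$ gives

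$$\log E\,e^{-\psi^tQ\psi/2}=-R^2\Lambda/2+O(m).$$

A polynomially large $R$ now gives the claimed accuracy.

It remains to encode maximum cut in $\Lambda$. Maximum cut is NP-hard for graphs $G$ of maximum degree three (21).

For (i), subdivide each edge of $G$ once. Let $\Delta$ be the Laplacian of the resulting graph, and $S$ the set of original vertices. On $S$, the off-diagonal part of $\Delta$ vanishes, and that of $\Delta^2$ is the adjacency matrix of $G$. The binomial series gives

$$\sigma^tQ_{SS}\sigma=\text{const}+\alpha(\alpha-1)\tau^2\sum_{uv\in G}\sigma_u\sigma_v+O(\tau^3m).$$

Since $\alpha>1$, taking $\tau=m^{-2}$ makes $\Lambda$ determine the maximum cut for all large $m$.

For (ii), draw $G$ along the lines of a grid of polynomial size, so that edges meet only at common endpoints or at right-angle crossings (22). Magnify the drawing by four, and let $V$ be the set of its lattice points.

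Call every crossing point a *pin*. On each edge with an even number of crossings, add one more pin, at the midpoint of a magnified grid segment. Every edge then carries an odd number of pins. Let $S$ consist of the points of $V$ that are not pins.

Place the sites at $hV$, where $h$ is the least positive integer with $q=e^{-h^2/2}\le m^{-2}$. Then $q\ge1/\text{poly}$. Let $A_1$ and $A_2$ be the adjacency matrices on $V$ for the distances $1$ and $\sqrt2$. In operator norm the covariance is $I+qA_1+q^2A_2+O(q^4)$. Hence

$$Q=I-qA_1+q^2(A_1^2-A_2)+O(q^3).$$

Opposite signs at neighboring points of $S$ cost $4q$, while all higher-order terms total $O(q^2m)$. So for large $m$, a minimizer is constant on each connected piece of $S$.

Two points of $V$ at distance $\sqrt2$ have exactly one common neighbor in $V$. Their entry in $A_1^2-A_2$ is therefore zero, so crossing edges do not interact at this order. Between different pieces, the only nonzero entries join points on opposite sides of a pin, and these entries equal one.

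Let $G'$ be the graph whose vertices are the pieces, joined straight across the pins. For signs that are constant on pieces,

$$\sigma^tQ_{SS}\sigma=\text{const}+2q^2\sum_{uv\in G'}\sigma_u\sigma_v+O(q^3m).$$

The graph $G'$ is $G$ with every edge replaced by a path of odd length. Its maximum cut is that of $G$ plus the number of added edges. So $\Lambda$ again determines the maximum cut of $G$. $\square$

## Discussion

For attractive priors, squaring the field destroys joint log-concavity but leaves inference polynomial. In the complex case, log-concavity of the likelihood reappears as the Lorentzian property of a discrete expansion. The normalization constraint, which was the obstacle in (1), becomes a weight on a single integer, and each relevant value of that integer can be reached by tilting. Since the marginal likelihood is available to small relative error, hyperparameter settings within the attractive class can also be compared with guaranteed accuracy.

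The results have limits. They concern finitely many sites and zero-mean priors. The polynomials are large, so we have established tractability without providing a practical method. The hardness result is a worst-case statement and says nothing about typical data. Finally, we have proved Proposition 2 only for complex fields. For real fields we cover the point process and density likelihoods, and whether every sitewise l.c. likelihood is tractable remains open.

## References

1. L. Paninski, Log-concavity results on Gaussian process methods for supervised and unsupervised learning, *NIPS* **17**, 1025 (2005).
2. I. Good, R. Gaskins, *Biometrika* **58**, 255 (1971).
3. T. Holy, *Physical Review Letters* **79**, 3545 (1997).
4. P. McCullagh, J. Møller, *Advances in Applied Probability* **38**, 873 (2006).
5. C. Lloyd, T. Gunter, M. Osborne, S. Roberts, Variational inference for Gaussian process modulated Poisson processes, *ICML* (2015).
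6. C. Walder, A. Bishop, Fast Bayesian intensity estimation for the permanental process, *ICML* (2017); arXiv:1701.03535.
7. S. Kou, P. McCullagh, *Biometrika* **96**, 635 (2009).
8. S. T. John, J. Hensman, Large-scale Cox process inference using variational Fourier features, *ICML* (2018); arXiv:1804.01016.
9. A. Meiburg, Inapproximability of positive semidefinite permanents and quantum state tomography, *Algorithmica* **85** (2023).
10. M. Jerrum, A. Sinclair, E. Vigoda, *Journal of the ACM* **51**, 671 (2004).
11. M. Jerrum, A. Sinclair, *SIAM Journal on Computing* **22**, 1087 (1993).
12. D. Brydges, J. Fröhlich, T. Spencer, *Communications in Mathematical Physics* **83**, 123 (1982).
13. M. Jerrum, A. Sinclair, *SIAM Journal on Computing* **18**, 1149 (1989).
14. OpenAI, preprints on approximately counting common bases of two matroids and perfect matchings, github.com/openai/math (2026). Cited from memory, for attribution only.
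15. S. Karlin, F. Proschan, R. Barlow, *Pacific Journal of Mathematics* **11**, 1023 (1961).
16. B. Klartag, J. Lehec, Poisson processes and a log-concave Bernstein theorem, arXiv:1802.04176 (2018).
17. P. Brändén, J. Huh, *Annals of Mathematics* **192**, 821 (2020).
18. N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, Log-concave polynomials II, *STOC* (2019).
19. O. Heilmann, E. Lieb, *Communications in Mathematical Physics* **25**, 190 (1972).
20. V. Borovitskiy *et al.*, Matérn Gaussian processes on graphs, *AISTATS* (2021).
21. M. Yannakakis, Node- and edge-deletion NP-complete problems, *STOC* (1978).
22. T. Biedl, G. Kant, *Computational Geometry* **9**, 159 (1998).
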